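# A RANK–FILL TRADEOFF FOR SECANT-CORRECTED INCOMPLETE CHOLESKY PRECONDITIONERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a low-rank secant correction can make up for the fill-in discarded by an incomplete Cholesky factorization. We construct positive definite seven-point matrices on 3-D grids with $n$ points, of polynomial condition number, for which every preconditioner $LL^T+E$ that gives a bounded condition number satisfies $\operatorname{nnz}(L)+n\operatorname{rank}(E)\ge cn^{4/3}$. Here $L$ is triangular in an arbitrary ordering and $E$ is an arbitrary symmetric matrix. The bound matches the storage of exact nested dissection. If $L$ is polynomially conditioned and has at most $fn$ nonzeros, $1\le f\le cn^{1/3}$, matrices of the same kind force $\operatorname{rank}(E)\ge cn/f^2$. For positive semidefinite $E$ they force the sharp bound $cn/f$. Consequently, with any such factor, the trial step of Martínez's structured BFGS preconditioner can be rejected at each of the first $cn/f^2$ iterations, starting arbitrarily close to the solution.

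## 1. INTRODUCTION

Consider a nonlinear system $F(x)=0$ in $n$ unknowns whose Jacobian $J(x)$ is sparse, symmetric and positive definite. An inexact-Newton method [5] takes steps $x_{k+1}=x_k+s_k$ such that

$$|J(x_k)s_k+F(x_k)|\le\theta_k|F(x_k)|. \tag{1.1}$$

On a three-dimensional grid, the Cholesky factor of $J(x_k)$ in the nested dissection ordering has order $n^{4/3}$ nonzeros [6, 13]. For this reason $s_k$ is usually computed iteratively, and an incomplete factor serves as preconditioner.

Martínez [14] proposed adding to the incomplete factorization a low-rank matrix accumulated from secant equations. His Algorithm 4.1, started with a zero correction, can be written as follows.

**Algorithm 1.1.** Let $\theta\in(0,1)$ and $M_0=0$, and let $L_k$ be an incomplete Cholesky factor of $J(x_k)$.

*Step 1.* Put $H_k=(L_kL_k^T)^{-1}+M_k$. Accept the trial step $s_k=-H_kF(x_k)$ if

$$|(I-J(x_k)H_k)F(x_k)|\le\theta|F(x_k)|. \tag{1.2}$$

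*Step 2.* If the trial step is rejected, compute $s_k$ satisfying (1.1).

*Step 3.* Put $x_{k+1}=x_k+s_k$, $y_k=F(x_{k+1})-F(x_k)$ and $\rho_k=s_k-(L_{k+1}L_{k+1}^T)^{-1}y_k-M_ky_k$. If $s_k^Ty_k\le0$, keep $M_{k+1}=M_k$. Otherwise put

$$M_{k+1}=M_k+\frac{\rho_ks_k^T+s_k\rho_k^T}{s_k^Ty_k}-\frac{\rho_k^Ty_k}{(s_k^Ty_k)^2}s_ks_k^T .$$

Under local hypotheses, Martínez proved that (1.2) eventually holds at every iteration and that convergence is superlinear. He pointed out that the wait for this regime might be long. Low-rank corrections of a first-level preconditioner have since been developed in many forms [2, 3, 8, 10, 15].

The theory of [14] keeps $n$ fixed. For large problems, however, the purpose of the combination is to obtain a good preconditioner with much less storage than a complete factorization. We study whether such a preconditioner always exists.

Let $n=N^3$. A *seven-point matrix* is a symmetric matrix indexed by $\{1,\dots,N\}^3$ whose off-diagonal nonzeros join neighboring grid points. A *combined preconditioner* is a positive definite matrix

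$$B=LL^T+E, \tag{1.3}$$

where $E$ is symmetric and $L$ is nonsingular and lower triangular after permuting its rows and columns. The ordering, the pattern and all entries may be chosen with full knowledge of the matrix $A$ to be preconditioned. We write $r=\operatorname{rank}E$, and $r_+$, $r_-$ for the numbers of positive and negative eigenvalues of $E$. Corrections of the inverse are included, since $B^{-1}=(LL^T)^{-1}+M$ gives $E=-BMLL^T$. We denote by $\kappa$ the ratio of the extreme eigenvalues.

Our first result is that, for every $K\ge2$, there is a seven-point matrix $A$, with $\kappa(A)$ polynomial in $nK$, for which $\kappa(B^{-1}A)\le K$ implies

$$\operatorname{nnz}(L)\,(r+n^{1/3})\ge cn^{5/3},\qquad \operatorname{nnz}(L)+nr\ge cn^{4/3}. \tag{1.4}$$

Thus, when the correction is stored as dense vectors, the best combined preconditioner saves only a constant factor over nested dissection in the worst case.

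Our second result concerns polynomially conditioned factors with at most $fn$ nonzeros, $1\le f\le cn^{1/3}$. For a matrix $A$ depending on $f$, we prove

$$r_-\ge cn/f^2\quad\text{or}\quad r_+\ge cn/f. \tag{1.5}$$

With bounded fill per unknown, the correction therefore needs rank proportional to $n$.

The classical lower bounds on fill [11, 13] concern exact elimination. They do not transfer automatically to preconditioners: Kyng, Lee, Peng, Sachdeva and Spielman [12, Theorem 1.3] showed that diagonally dominant matrices have spectrally equivalent triangular factorizations with $O(n)$ nonzeros. Kelner, Koehler, Meka and Rohatgi [19] proved lower bounds against all preconditioners for a different problem, sparse regression. They transfer hard matrices through graph minors, as we do in §3. We know of no earlier lower bound of the form (1.4) or (1.5) that allows a correction $E$.

The correction is the main difficulty. Without it, each column of $L$ must be almost orthogonal to the near-null space of $A$, and the columns can be examined one at a time. With it, a column may be arbitrarily large, and only combinations of many columns are constrained. This makes the question one of matrix rigidity in the sense of Valiant [18]. As in Goldreich and Tal [7], the random object has far fewer parameters than the sparse matrix competing with it, so we must extract a small witness before counting.

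In §2 we prove the required inequalities for a random system of constraints. In §3 we realize this system on the grid. In §4 we prove (1.4) and (1.5) and discuss their sharpness. In §5 we return to Algorithm 1.1. The scope of the results is discussed in §6.

## 2. RANDOM ROW AND COLUMN CONSTRAINTS

In §§2–4, $|\cdot|$ is the Euclidean or spectral norm and $|\cdot|_F$ is the Frobenius norm. The letters $c,C$ denote positive absolute constants, which may change from line to line.

Fix $\alpha=1/16000$ and let $d$ be a multiple of $64000$. Put $m=d^2$ and $h=(\frac12-\alpha)d$, an even integer. Let $p$ be the power of two with $\alpha d/8<p\le\alpha d/4$.

A *block* is a $d\times d$ array of *positions*. Its $2d$ rows and columns are its *lines*. We use $\nu$ disjoint blocks. Each line $v$ carries a matrix $R_v\in\mathbb R^{d\times h}$ whose rows are indexed by the positions of $v$. Given $y=(y_v)$ with $y_v\in\mathbb R^h$, define $Ry\in\mathbb R^{\nu m}$ by laying each $R_vy_v$ along its line and adding. The kernel of $R^T$ is a real Tanner code [17]. If all $|R_v|\le3\sqrt d$, then $|R|^2\le18d$.

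For a matrix $Y$ with $q$ columns, put

$$D(Y)=\log\det(I+Y^TY)=\log\det(I+YY^T).$$

Deleting rows or columns does not increase $D$. Fischer's determinant inequality gives $D([Y^1\ Y^2])\le D(Y^1)+D(Y^2)$. The gradient $2Y(I+Y^TY)^{-1}$ has spectral norm at most one, so

$$|D(Y+\Delta)-D(Y)|\le\sqrt q\,|\Delta|_F. \tag{2.1}$$

Let $Y=(Y_v)$ with $Y_v\in\mathbb R^{h\times q}$. For a position $e$ lying on the lines $u,v$, and for a block $j$, define

$$D_e(Y)=\log\det(I+Y_u^TY_u+Y_v^TY_v),\qquad a_j(Y)=\frac1{2d}\sum_{v\text{ in block }j}D(Y_v).$$

Since $D_e(Y)\ge\frac12(D(Y_u)+D(Y_v))$,

$$\sum_{e\text{ in block }j}D_e(Y)\ge m\,a_j(Y). \tag{2.2}$$

A subscript $\Omega$ denotes restriction to a set $\Omega$ of rows.

**Lemma 2.1.** *Let the entries of the $R_v$ be independent standard Gaussians. Let $1\le q\le p$, and let $\mathcal F$ be a finite nonempty family of pairs $(\Omega,W)$, where $\Omega$ is a set of positions and $W\in\mathbb R^{\nu m\times q}$. With probability at least $1-e^{-\nu mq}$ the following holds. If all $|R_v|\le3\sqrt d$, then for every $Y$ and every $(\Omega,W)\in\mathcal F$,*

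$$\sum_{e\in\Omega}D_e(Y)\le(1-\alpha)m\sum_ja_j(Y)+|(RY-W)_\Omega|_F^2+2\log|\mathcal F|+C\nu mq. \tag{2.3}$$

*Proof.* Put $h'=(1-\alpha)d/2$ and

$$\phi_{\Omega,W}(Y)=\sum_{e\in\Omega}D_e(Y)-h'\sum_vD(Y_v)-|(RY-W)_\Omega|_F^2,\qquad Z=\sum_{(\Omega,W)\in\mathcal F}\int e^{\phi_{\Omega,W}(Y)/2}\,dY.$$

For fixed $Y$, the rows of $RY$ are independent centered Gaussian vectors with covariances $Y_u^TY_u+Y_v^TY_v$. If $g\sim N(0,\Sigma)$, then $\mathbb Ee^{-|g-w|^2/2}\le\det(I+\Sigma)^{-1/2}$ for every $w$. Hence

$$\mathbb EZ\le|\mathcal F|\,Z_0^{2\nu d},\qquad Z_0=\int_{\mathbb R^{h\times q}}\det(I+X^TX)^{-h'/2}\,dX .$$

The last integrand equals $\mathbb Ee^{-|GX^T|_F^2/2}$, where $G$ is a standard Gaussian $h'\times q$ matrix. Integrating first in $X$ gives $Z_0=(2\pi)^{hq/2}\,\mathbb E\det(G^TG)^{-h/2}$.

This determinant is distributed as a product of independent variables $\chi^2_l$, $h'-q<l\le h'$. For these $l$,

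$$\mathbb E(\chi_l^2)^{-h/2}=\frac1{(l-2)(l-4)\cdots(l-h)}\le(\alpha d/4)^{-h/2}.$$

Thus $Z_0\le(8\pi/(\alpha d))^{hq/2}$.

Let $\mathcal Q$ be the cube of side $d^{-1/2}$ centered at zero in the space of matrices $Y$. Its dimension is $2\nu dhq\le\nu mq$. By Markov's inequality, with the stated probability,

$$\log(Z/\operatorname{vol}\mathcal Q)\le\log|\mathcal F|+C\nu mq.$$

Now fix $R$, $Y$ and $(\Omega,W)$, and let $\Delta$ be uniform in $\mathcal Q$. By (2.1), replacing $Y$ by $Y+\Delta$ changes each $D_e$ and each $D(Y_v)$ by at most $q$. Also $\Delta$ has mean zero and $|R\Delta|_F^2\le5\nu mq$. Jensen's inequality gives

$$\log(Z/\operatorname{vol}\mathcal Q)\ge\tfrac12\mathbb E_\Delta\phi_{\Omega,W}(Y+\Delta)\ge\tfrac12\phi_{\Omega,W}(Y)-C\nu mq .$$

Since $2dh'=(1-\alpha)m$, (2.3) follows. □

**Lemma 2.2.** *There is an absolute $\gamma\in(0,1)$ with the following property. Let $1/\delta\ge2$ be an integer dividing $d$, and let $b\ge\nu m$ be an integer. Then the $R_v$ can be chosen so that:*

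(i) *$|R_v|\le3\sqrt d$, and any $0.6d$ rows of $R_v$ form a matrix with least singular value at least $\gamma\sqrt d$.*

(ii) *If $Y$ has $q\le p$ columns, $\Omega$ lies in block $j$, and $|(RY)_\Omega|_F\le1$, then*

$$\sum_{e\in\Omega}D_e(Y)\le(1-\alpha)m\,a_j(Y)+Cmq.$$

(iii) *Let $W=U\Theta\in\mathbb R^{\nu m\times p}$, where $U$ has at most $\delta\nu m$ columns and at most $\delta\nu mp$ nonzeros. If the entries of $W$ lie in $[-b,b]$ and $|RY-W|_F\le1$, then*

$$\frac1\nu\sum_ja_j(Y)\le Cp(1+\delta\log b).$$

*The constants do not depend on $\delta$ or $b$.*

*Proof.* Take Gaussian $R_v$. The norm of a Gaussian $d\times h$ matrix exceeds $\sqrt d+\sqrt h+\tau$ with probability at most $e^{-\tau^2/2}$ [4]. So $|R_v|>3\sqrt d$ has probability at most $e^{-d/2}$.

Suppose that the norm bound holds and the second part of (i) fails. Then some set of $0.6d$ rows maps some point of a fixed $\gamma$-net of the unit sphere to a vector of norm at most $4\gamma\sqrt d$. Bounding the Gaussian density by its maximum, we see that this has probability at most $2^d(3/\gamma)^{d/2}(9\gamma)^{0.6d}$. For small $\gamma$, this is below $e^{-d}$.

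For (ii), apply Lemma 2.1 to a single block, with the $2^m$ pairs $(\Omega,0)$, for each $q\le p$. A given block thus satisfies (i) and (ii) with probability at least $1/2$. By independence, all blocks do so with probability at least $2^{-\nu}$.

For (iii), we count the entrywise integer parts $\lfloor W\rfloor$. We use Warren's bound in the following form [1]: $M\ge v$ real polynomials of degree at most two in $v$ variables realize at most $(16eM/v)^v$ sign vectors in $\{-,0,+\}^M$.

Pad $U$ to $\delta\nu m$ columns. Its support is contained in one of at most $b^{2\delta\nu mp}$ sets of size $\delta\nu mp$. For a fixed set, the entries of $W$ are quadratic polynomials in $2\delta\nu mp$ variables. The matrix $\lfloor W\rfloor$ is determined by the signs of the polynomials $W_{ei}-l$, for integers $|l|\le b$, and there are at most $3b^3$ of these. Hence the number of possible integer parts is at most $\exp(C\delta\nu mp\log b)$. No bound on $U$ or $\Theta$ is needed.

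Apply Lemma 2.1 to these integer matrices, with $q=p$ and $\Omega$ the set of all positions. Since $|RY-\lfloor W\rfloor|_F^2\le4\nu mp$, (2.2) and (2.3) give (iii). The exceptional probability $e^{-\nu mp}$ is less than $2^{-\nu}$, so some $R$ has all three properties. □

From now on $R$ is as in Lemma 2.2. For a set $T$ of lines, $y_T$ denotes $y$ with all other components set to zero.

**Lemma 2.3.** *Let $T$ be a set of at most $d/10$ lines, each containing at least $0.7d$ positions of $\Omega$. Then*

$$\gamma\sqrt d\,|y_T|\le|(Ry)_\Omega|+\sqrt{18d}\,|y-y_T|.$$

*Proof.* Each line of $T$ has at least $0.6d$ positions in $\Omega$ that lie on no other line of $T$. By Lemma 2.2(i), $|(Ry_T)_\Omega|\ge\gamma\sqrt d|y_T|$. Now use the triangle inequality. □

The next lemma says that a family of approximate solutions of $(Ry)_\Omega=0$ shows a fixed fraction of its logarithmic volume on an average line. It is a metric analogue of the subspace design property [9]. The minimization in its proof adapts the device of conditioning to reduce average correlation [16].

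**Lemma 2.4.** *Let $q\le p$ be a power of two, let $\Omega$ lie in block $j$, and let $Y$ have $q$ columns. Suppose that $|(RY)_\Omega|_F\le1$, and that every line with $Y_v\ne0$ contains at least $0.7d$ positions of $\Omega$. Then*

$$D(Y)\le40\,a_j(Y)+Cq\log d. \tag{2.4}$$

*Proof.* Write $a=a_j$. We prove by induction that $D(Y)\le40a(Y)+\beta_q$, where $\beta_1=C\log d$ and $\beta_q=2\beta_{q/2}+Cq$. This implies (2.4).

For $q=1$, let $T$ consist of the lines with $D(Y_v)>20a(Y)$. There are at most $d/10$ of them, and $|Y-Y_T|^2\le2de^{20a(Y)}$. Lemma 2.3 gives $D(Y)\le20a(Y)+C\log d$.

Let $q\ge2$. Choose $Q$ minimizing

$$\psi(Q)=\log\det Q+40a(YQ^{-1/2})$$

over symmetric $q\times q$ matrices $Q\succeq I$. A minimizer exists because $\psi(Q)\ge\log\det Q$. Comparison with $Q=I$ gives

$$\log\det Q\le40a(Y). \tag{2.5}$$

The matrix $Y'=YQ^{-1/2}$ also satisfies the hypotheses. Put $G_v=Y_v^TY_v$ and

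$$d_v(Q)=\log\det(Q+G_v)-\log\det Q=\log\det(I+Y_vQ^{-1}Y_v^T).$$

Then $d_v(Q)=D(Y'_v)$, and $d_v$ is nonincreasing in $Q$. If the lines $u$ and $v$ cross at $e$, then

$$d_v(Q)-d_v(Q+G_u)=D(Y'_u)+D(Y'_v)-D_e(Y')=:\iota_e .$$

Therefore $\psi(Q+G_u)\ge\psi(Q)$ implies

$$D(Y'_u)\ge\frac{20}d\sum_{e\in\Omega\text{ on }u}\iota_e .$$

Sum over $u$. By the hypothesis on $\Omega$ and Lemma 2.2(ii),

$$2d\,a(Y')\ge\frac{40}d\sum_{e\in\Omega}\iota_e\ge\frac{40}d\bigl(1.4m\,a(Y')-m\,a(Y')-Cmq\bigr).$$

Hence $a(Y')\le Cq$.

Split the columns of $Y'$ into halves $Y^1,Y^2$. Both satisfy the hypotheses, and $a(Y^i)\le a(Y')$. By induction,

$$D(Y')\le D(Y^1)+D(Y^2)\le Cq+2\beta_{q/2}.$$

Finally, $D(Y)\le\log\det(Q+Y^TY)=\log\det Q+D(Y')$, and (2.5) completes the induction. □

In particular, suppose that $y$ is supported on block $j$ and $|Ry|\le1$. Then (2.2) and Lemma 2.2(ii) give $a_j(y)\le C$, and (2.4) gives $|y|\le d^C$. Since $R$ is block diagonal,

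$$|Ry|\ge d^{-C}|y|\quad\text{for all }y. \tag{2.6}$$

## 3. SEVEN-POINT MATRICES

Let $K\ge2$, $t\ge1$, $2d+1\le N$ and $1\le\nu\le\lfloor N/(2d+1)\rfloor^3$. Put

$$P=nK,\qquad\varepsilon=P^{-4t},$$

and take $R$ from Lemma 2.2 with $b=\lceil P^{2t+1}\rceil$.

We assign to each position a connected set of grid points, called its *wire*. Each block receives its own cube of side $2d+1$, with coordinates in $\{1,\dots,2d+1\}^2\times\{-d,\dots,d\}$. The wire of position $(i,j)$ is

$$\{(2i,2j,z):|z|\le d\}\ \cup\ \{(2i+1,y,j):2\le y\le2d\}\ \cup\ \{(x,2j+1,-i):2\le x\le2d\}.$$

The wires are connected and pairwise disjoint. The second piece of wire $(i,j)$ is adjacent to the first piece of every wire $(i,j')$. Its third piece is adjacent to the first piece of every wire $(i',j)$. So the wires of any two positions on a common line are joined by a grid edge.

Let $\Phi\in\mathbb R^{n\times\nu m}$ have the indicator vectors of the wires as columns. Eigenvalues $\lambda_i$ are numbered in increasing order.

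**Lemma 3.1.** *There is a positive definite seven-point matrix $A$ such that*

$$\Phi^TA\Phi=RR^T+\varepsilon I, \tag{3.1}$$

$$\lambda_1(A)\ge P^{-4t-1},\qquad\lambda_{2\alpha\nu m+1}(A)\ge P^{-C_1},\qquad\lambda_n(A)\le P^{4t+7}, \tag{3.2}$$

*where $C_1$ is absolute and independent of $t$ and $\delta$.*

*Proof.* Put $A'=RR^T+\varepsilon I$. Its off-diagonal nonzeros join positions on a common line. Place each symmetric pair of such entries on one grid edge joining the corresponding wires. Place each diagonal entry at one point of its wire. This gives a seven-point matrix $\widehat A$ with $\Phi^T\widehat A\Phi=A'$ and $|\widehat A|\le|A'|_F\le n^2$.

Let $\Lambda$ be the direct sum of the graph Laplacians of the wires and the identity on the remaining points. Its kernel is the range of $\Phi$, and its nonzero eigenvalues lie in $[n^{-2},12]$. Define

$$A=\widehat A+4n^7\varepsilon^{-1}\Lambda .$$

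Then (3.1) and the bound on $\lambda_n(A)$ hold.

Write $x=\Phi z+x'$, with $x'$ orthogonal to the range of $\Phi$. Since

$$2|z^T\Phi^T\widehat Ax'|\le\tfrac\varepsilon2|z|^2+2n^5\varepsilon^{-1}|x'|^2,$$

we have

$$x^TAx\ge|R^Tz|^2+\tfrac\varepsilon2|z|^2+|x'|^2,\qquad|x|^2\le n|z|^2+|x'|^2 .$$

This gives the bound on $\lambda_1(A)$. The condition $z\in\operatorname{range}R$ defines a subspace of codimension $\nu m-2\nu dh=2\alpha\nu m$. On it, (2.6) gives $|R^Tz|\ge d^{-C}|z|$. The remaining bound follows from the minimax principle. □

## 4. LOWER BOUNDS FOR COMBINED PRECONDITIONERS

Throughout this section, $d$ is a multiple of an integer $d_0\ge6/\gamma$ divisible by $64000$ and by $1/\delta$. Let $A$ be as in Lemma 3.1, and let (1.3) satisfy $\kappa(B^{-1}A)\le K$.

Scale $L$ and $E$ so that $A\preceq B\preceq KA$. Number the grid points and the columns $\ell_i$ of $L$ so that $L$ is lower triangular. Write $E=E_+-E_-$ with $E_\pm\succeq0$ of rank $r_\pm$. Then

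$$LL^T\preceq KA+E_-,\qquad\lambda_{i+r_+}(LL^T)\ge\lambda_i(A). \tag{4.1}$$

Put $u_i=\Phi^T\ell_i$. This vector has no more nonzeros than $\ell_i$. Recall that $uu^T\preceq GG^T$ implies $u=G\xi$ for some $|\xi|\le1$. By (3.1) and (4.1), we can therefore write

$$u_i=Ry_i+e_i+\zeta_i,\qquad|y_i|\le\sqrt K,\quad|e_i|\le\sqrt{K\varepsilon},\quad\zeta_i\in\mathcal Z, \tag{4.2}$$

where $\mathcal Z=\operatorname{range}(\Phi^TE_-\Phi)$ has dimension at most $r_-$.

For each block $j$, choose a final segment $I_j$ of $\{1,\dots,n\}$ that meets exactly $m/160$ wires of that block. Let $S_j$ be the corresponding set of positions. By triangularity, if $i\in I_j$, the part of $u_i$ in block $j$ is supported on $S_j$.

Given $\sigma>0$, call an index $i$ *short* if $\ell_i$ has at most $\sigma$ nonzeros, and *long* otherwise. We shall verify the following assumption in two different ways.

**Assumption 1.** There is a set $\mathcal A$ of short indices such that

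$$|\mathcal A|+\nu p\le\delta\nu m,\qquad(|\mathcal A|+\nu p)\sigma\le\delta\nu mp. \tag{4.3}$$

For each short $i\in\bigcup_jI_j$ there are coefficients $c_{ia}$, $a\in\mathcal A$, with

$$|c_{ia}|\le P,\qquad\Bigl|\zeta_i-\sum_ac_{ia}\zeta_a\Bigr|\le P\sqrt\varepsilon .$$

Moreover, $i\in I_j$ and $c_{ia}\ne0$ imply $a\in I_j$.

**Lemma 4.1.** *Let $\delta$ be small enough and $t$ large enough, in terms of absolute constants only, and let Assumption 1 hold. Then at least $3\nu/4$ blocks $j$ support a subspace $X_j$ of dimension at least $m/1000$ such that, for all $z\in X_j$ and all short $i\in I_j$,*

$$|z|\le n|z_{S_j}|,\qquad\Bigl|\Bigl(u_i-\sum_ac_{ia}u_a\Bigr)^Tz\Bigr|\le P^{5-t}|z|. \tag{4.4}$$

*Proof.* Define $w_i=(u_i-\sum_ac_{ia}u_a)/(P^4\sqrt\varepsilon)$. By (4.2) and Assumption 1,

$$w_i=Ry_i'+e_i',\qquad|y_i'|\le P^{2t}/n,\quad|e_i'|\le1/n. \tag{4.5}$$

Call a line of block $j$ *heavy* if more than $d/4$ of its positions belong to $S_j$, and *light* otherwise. The block has at most $d/20$ heavy lines. Let $\Omega_j$ consist of its positions outside $S_j$ and outside the heavy lines. Each light line contains at least $0.7d$ positions of $\Omega_j$.

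Let $\bar y_{ij}$ be the part of $y_i'$ on the light lines of block $j$. Call the block *tame* if some subspace $\mathcal Y_j$ of dimension less than $p$ lies within distance $P^t$ of $\bar y_{ij}$ for every short $i\in I_j$.

*Most blocks are tame.* If block $j$ is not tame, select $p$ short indices in $I_j$ successively, so that each new $\bar y_{ij}$ has distance greater than $P^t$ from the span of the preceding ones. Collect the corresponding $w_i$, $y_i'$ and $\bar y_{ij}$ as the columns of $W^j$, $Y^j$ and $\bar Y^j$. Then $D(\bar Y^j)\ge2pt\log P$.

On $\Omega_j$ we have $W^j=0$ and $R\bar Y^j=RY^j$. So (4.5) gives $|(R\bar Y^j)_{\Omega_j}|_F\le1$. For large $t$, Lemma 2.4 yields

$$a_j(Y^j)\ge a_j(\bar Y^j)\ge\frac{pt\log P}{40}. \tag{4.6}$$

We merge these matrices into one with only $p$ columns. Put $Y=\sum_j\xi_jY^j$ and $W=\sum_j\xi_jW^j$. The sums run over the blocks that are not tame, and the $\xi_j$ are independent and uniform on $[-1,1]$.

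By the Cauchy–Binet formula, $e^{D(Y_v)}$ is the sum of the squares of all minors of $Y_v$, including the empty minor. There are $\binom{h+p}p\le d^p$ minors. For a line $v$ of block $j$, take a minor of $Y_v^j$ of largest absolute value. It is the leading coefficient of the same minor of $Y_v$, regarded as a polynomial in $\xi_j$ of degree at most $p$. Since $\mathbb E\log|\xi_j-\omega|\ge-1$ for every complex $\omega$, factoring this polynomial gives

$$\mathbb ED(Y_v)\ge D(Y_v^j)-p\log d-2p.$$

By (4.6), for large $t$, we get $\mathbb Ea_j(Y)\ge pt\log P/80$ for every block that is not tame.

On the other hand, the columns of $W$ are combinations of at most $|\mathcal A|+\nu p$ vectors $u_i$ with short indices. By (4.5), $|RY-W|_F\le1$ and $|W|_F\le b$. By (4.3), Lemma 2.2(iii) applies for every value of the $\xi_j$ and gives

$$\frac1\nu\sum_ja_j(Y)\le Cp(1+\delta t\log P).$$

Hence the fraction of blocks that are not tame is at most $C(1/t+\delta)\le1/4$.

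*A tame block has the required subspace.* Classify the positions by the sum of their row and column numbers modulo four. The largest class $S'$ within $S_j$ has at least $m/640$ elements, and at most $d/4$ on each line.

Let $R_H$ consist of the columns of $R$ belonging to the heavy lines of block $j$. By Lemma 2.3, deleting the rows $S'$ from $R_H$ leaves least singular value at least $\gamma\sqrt d$. Therefore every vector on $S'$ extends, linearly, to a vector $z$ on the block with

$$R_H^Tz=0,\qquad|z|\le(6/\gamma)|z_{S'}|\le n|z_{S_j}|.$$

Let $X_j$ consist of those extensions for which also $R^Tz\perp\mathcal Y_j$. Its dimension is at least $m/640-p\ge m/1000$. For $z\in X_j$ and short $i\in I_j$,

$$|w_i^Tz|\le|\bar y_{ij}^TR^Tz|+|z|/n\le P^{t+1}|z|.$$

Multiplication by $P^4\sqrt\varepsilon=P^{4-2t}$ gives (4.4). □

We now fix absolute values $\delta\le1/8000$ and $t\ge2C_1+20$ for which Lemma 4.1 holds, and then fix $d_0$. By (3.2), $\kappa(A)\le(nK)^{C_0}$ with $C_0=8t+8$.

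The first main theorem makes no assumption on the size of the entries of $L$ or on its conditioning.

**Theorem 4.1.** *For every $n=N^3$ and $K\ge2$ there is a positive definite seven-point matrix $A$, with $\kappa(A)\le(nK)^{C_0}$, such that every combined preconditioner with $\kappa(B^{-1}A)\le K$ satisfies*

$$\operatorname{nnz}(L)\,(r+n^{1/3})\ge cn^{5/3}\qquad\text{and}\qquad\operatorname{nnz}(L)+nr\ge cn^{4/3}.$$

*Proof.* The second inequality follows from the first by separating the cases $r\ge N$ and $r<N$. Since $\operatorname{nnz}(L)\ge n$, the first is trivial for bounded $N$.

For large $N$, take $\nu=1$ and let $d$ be the largest multiple of $d_0$ with $2d+1\le N$. If $r>\delta m/2$, the inequality again follows from $\operatorname{nnz}(L)\ge n$. So assume $r\le\delta m/2$, and put

$$\sigma=\frac{\delta mp}{p+r}.$$

Since $p\asymp N$ and $m\asymp N^2$, it suffices to prove that more than $m/8000$ indices are long. Suppose otherwise.

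Among the $\zeta_i$ with short $i\in I_1$, choose a basis of their span having maximal volume, and let $\mathcal A$ be its index set. Then $|\mathcal A|\le r$. By Cramer's rule, each of these $\zeta_i$ has coefficients of absolute value at most one in this basis. So Assumption 1 holds, and Lemma 4.1 provides $X_1$.

Let $X$ consist of the vectors of $X_1$ orthogonal to every $u_i$ with $i$ long or in $\mathcal A$. Then

$$\dim X\ge\frac m{1000}-\frac m{8000}-r>2\alpha m+r.$$

By (4.4), $|\ell_i^T\Phi z|\le P^{5-t}|z|$ for all $z\in X$ and $i\in I_1$.

For $z\in X$, define $x$ by $x_{I_1}=(\Phi z)_{I_1}$ and $\ell_i^Tx=0$ for $i\notin I_1$. Back substitution determines $x$ as a linear function of $z$. We have

$$|x|\ge|z_{S_1}|\ge|z|/n,\qquad|L^Tx|\le\sqrt n\,P^{5-t}|z|\le P^{7-t}|x|.$$

Thus $\lambda_{2\alpha m+r+1}(LL^T)\le P^{14-2t}<P^{-C_1}$. This contradicts (4.1) and (3.2). □

For factors with little fill we use many small blocks. The ordering may reach these blocks at different times, so we must show that the same correction cannot be reused for all of them.

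**Theorem 4.2.** *For every $\lambda\ge1$ there is $c_\lambda>0$ with the following property. Let $n=N^3$, $K\ge2$ and $1\le f\le c_\lambda N$. There is a positive definite seven-point matrix $A$, with $\kappa(A)\le(nK)^{C_0}$, such that every combined preconditioner with*

$$\kappa(B^{-1}A)\le K,\qquad\operatorname{nnz}(L)\le fn,\qquad\kappa(LL^T)\le(nK)^\lambda$$

*satisfies $r_-\ge c_\lambda n/f^2$ or $r_+\ge c_\lambda n/f$. In particular, $r\ge c_\lambda n/f^2$ always, and $r\ge c_\lambda n/f$ if $E\succeq0$.*

*Proof.* We write $C_\lambda$ for constants depending only on $\lambda$. Let $d$ be the least multiple of $d_0$ with $d\ge\Upsilon f$, where $\Upsilon=\Upsilon(\lambda)$ will be chosen at the end. For small $c_\lambda$ we have $2d+1\le N$. Take $\nu=\lfloor N/(2d+1)\rfloor^3$ and $\sigma=\delta m/2$. Then

$$\nu m\asymp n/d,\qquad\nu p\asymp n/d^2,$$

and the number $g$ of long indices satisfies

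$$g\le fn/\sigma\le C\nu m/\Upsilon. \tag{4.7}$$

We may suppose $r_\pm<n$. Then (4.1) gives $\lambda_1(LL^T)\le K\lambda_n(A)$ and $\lambda_n(LL^T)\ge\lambda_1(A)$. With the bound on $\kappa(LL^T)$ and (4.2), this yields

$$|L|,\ |L^{-1}|,\ |\zeta_i|\le P^{C_\lambda}. \tag{4.8}$$

*Verification of Assumption 1.* Start with $\mathcal A$ empty and visit the short indices in decreasing order. On $\mathcal Z$, maintain

$$\Psi=\varepsilon I+\sum_{a\in\mathcal A}\zeta_a\zeta_a^T .$$

If $\zeta_i^T\Psi^{-1}\zeta_i>P$, add $i$ to $\mathcal A$ and let $c_{ii}=1$ be its only nonzero coefficient. Otherwise $\zeta_i\zeta_i^T\preceq P\Psi$. In this case $\zeta_i$ is within $\sqrt{P\varepsilon}$ of a combination $\sum_{a\in\mathcal A,\,a>i}c_{ia}\zeta_a$ with $|c_{ia}|\le\sqrt P$.

Each addition multiplies $\det\Psi$ by more than $P$. By (4.8), the determinant grows in total by at most $P^{C_\lambda r_-}$. Hence

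$$|\mathcal A|\le C_\lambda r_- . \tag{4.9}$$

If $|\mathcal A|>\nu p$, the first alternative of the theorem holds. Otherwise Assumption 1 is satisfied. Let $\mathcal J$ be the set of blocks provided by Lemma 4.1, and put

$$\mu=\sum_{j\in\mathcal J}\dim X_j\ge\frac{3\nu m}{4000}=12\alpha\nu m .$$

*A modified factor.* Let $\Gamma$ have entries $\Gamma_{ai}=c_{ia}$ for short $i\notin\mathcal A$, and zeros elsewhere. It is strictly lower triangular, and $\Gamma^2=0$.

Let $\Sigma$ be diagonal, with entry $P^{-C_\lambda}$ at the indices that are long or in $\mathcal A$, and entry one elsewhere. Then $\widehat L=L(I-\Gamma)\Sigma$ is nonsingular and lower triangular. If the exponent in $\Sigma$ is large enough, (4.4) and (4.8) show that its columns satisfy

$$|\widehat\ell_i^{\,T}\Phi z|\le P^{5-t}|z|\qquad(j\in\mathcal J,\ i\in I_j,\ z\in X_j). \tag{4.10}$$

*A determinant equal to one.* Let $\Pi_j$ be the coordinate projector onto $I_j$. For $z\in X_j$ we have $|\Pi_j\Phi z|\ge|z|/n$. Let the columns of $V_j$ be an orthonormal basis of $\Pi_j\Phi X_j$, and put $\Xi_j=\Pi_j\widehat L^TV_j$. Concatenate these matrices to form $V,\Xi\in\mathbb R^{n\times\mu}$, ordering the blocks by increasing $I_j$.

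Different blocks have disjoint wires, so $V^TV=I$. By (4.10),

$$|\Xi|\le n^2P^{5-t}\le P^{7-t}.$$

Since $\widehat L^T$ is upper triangular, $\widehat L^{-T}\Xi_j$ agrees with $V_j$ on the rows $I_j$. Therefore $V_{j'}^T\widehat L^{-T}\Xi_j=V_{j'}^TV_j$ whenever $I_{j'}\subseteq I_j$. It follows that $V^T\widehat L^{-T}\Xi$ is block triangular with identity diagonal blocks, and its determinant is one.

Let $\pi(\cdot)$ denote the product of the $\mu$ largest singular values. This function is submultiplicative, so

$$P^{(t-7)\mu}\le\pi(\widehat L^{-1})\le\pi(\Sigma^{-1})\,\pi(I+\Gamma)\,\pi(L^{-1}). \tag{4.11}$$

The first two factors on the right are at most $P^{C_\lambda(|\mathcal A|+g)}$ and $P^{3\mu}$. For the third we use (4.8), (4.1) and (3.2). The $r_+$ largest singular values of $L^{-1}$ are at most $P^{C_\lambda}$. The next $2\alpha\nu m\le\mu/6$ are at most $P^{2t+1}$, and the rest are at most $P^{C_1}$.

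Taking logarithms in (4.11), we obtain

$$\Bigl(t-10-C_1-\frac{2t+1}6\Bigr)\mu\le C_\lambda(r_++|\mathcal A|+g).$$

The coefficient on the left is at least one. By (4.7) and (4.9),

$$\nu m\le C_\lambda\bigl(r_++r_-+\nu m/\Upsilon\bigr),$$

where $C_\lambda$ does not depend on $\Upsilon$. Take $\Upsilon=2C_\lambda$. Then one of $r_+,r_-$ is at least $c_\lambda n/f$, which proves the theorem. □

The following standard construction gives the corresponding upper bounds.

**Proposition 4.1.** *Let $A$ be any positive definite seven-point matrix and let $\beta$ be an integer with $1\le\beta\le N+1$. Then $A=LL^T+E$ as in (1.3), with*

$$\operatorname{nnz}(L)\le C\beta n,\qquad E\succeq0,\qquad r\le3n/\beta,\qquad\kappa(LL^T)\le\kappa(A)^2 .$$

*For $\beta=N+1$ one has $E=0$.*

*Proof.* Number last the at most $3n/\beta$ points having a coordinate divisible by $\beta$. The other points form $O(n/\beta^3)$ boxes of side less than $\beta$. Order each box by nested dissection [6].

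A sub-box of side $s$ contributes $O(s^2)$ separator columns, each with $O(s^2)$ nonzeros. So each box contributes $\sum_l8^lO((\beta/2^l)^4)=O(\beta^4)$ nonzeros to the Cholesky factor.

Replace the trailing diagonal block of that factor by $\lambda_1(A)^{1/2}I$. The trailing Schur complement has its spectrum in $[\lambda_1(A),\lambda_n(A)]$. Hence $A/\kappa(A)\preceq LL^T\preceq A$, and $E$ is supported on the points numbered last. □

*Remark.* The storage bound of Theorem 4.1 is therefore optimal up to a constant factor. So is the bound $r\ge c_\lambda n/f$ for $E\succeq0$, once $f$ exceeds an absolute constant and $\lambda\ge2C_0$. The exponent $C_0$ does not depend on $\lambda$, so Theorem 4.2 permits $LL^T$ to be much worse conditioned than $A$.

## 5. CONSEQUENCES FOR THE STRUCTURED BFGS PRECONDITIONER

The test (1.2) involves only the current residual, whereas Theorem 4.2 concerns all directions. An arbitrarily weak diagonal nonlinearity is enough to make the bad directions occur. In this section the norm in (1.2) is arbitrary.

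**Theorem 5.1.** *Let $\theta\in(0,1)$ and $K=\max\{2,(1+\theta)/(1-\theta)\}$, and let $\lambda$, $f$ and $A$ be as in Theorem 4.2. Let $L$ be any nonsingular permuted triangular matrix with $\operatorname{nnz}(L)\le fn$ and $\kappa(LL^T)\le(nK)^\lambda$. Suppose that Algorithm 1.1 uses $L_k=L$ whenever $J(x_k)=A$, and takes the exact Newton step at Step 2.*

*Then there are $C^\infty$ functions $g_i$, vanishing near zero and with arbitrarily small first and second derivatives, and a point $x_0$ arbitrarily close to the root $0$ of*

$$F(x)=Ax+(g_1(x^{(1)}),\dots,g_n(x^{(n)}))^T,$$

*such that the trial step is rejected at every iteration $k<c_\lambda n/(2f^2)$.*

*Proof.* Let $H=(LL^T)^{-1}+M$, with $M$ symmetric of rank less than $c_\lambda n/f^2$. Suppose that $I-AH$ has operator norm at most $\theta$. The eigenvalues of $AH$ are real, so they lie in $[1-\theta,1+\theta]$. Then $H^{-1}$ is a combined preconditioner contradicting Theorem 4.2. Hence some $v$ satisfies

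$$|(I-AH)Av|>\theta|Av|. \tag{5.1}$$

By perturbation, we may take all components of $v$ nonzero.

We choose the iterates first. Given a finite sequence $x_0,\dots,x_k$, extend it by zeros and put

$$s_l=x_{l+1}-x_l,\qquad F_l=-As_l,\qquad y_l=F_{l+1}-F_l .$$

Compute $M_l$ and $H_l$ from these data as in Algorithm 1.1, with the factor $L$. Call the sequence *rejecting* if, for all $l\le k$,

$$s_l^Ty_l>0\qquad\text{and}\qquad|(I-AH_l)F_l|>\theta|F_l|.$$

Suppose that $x_0,\dots,x_{k-1}$ is rejecting, where $2k<c_\lambda n/f^2$ and the sequence is empty if $k=0$. Its matrix $M_k$ has rank at most $2k$. Choose $v$ satisfying (5.1) for $H_k$, and append $x_k=\tau v$.

As $\tau\to0$, the data with $l<k$ and the matrices $H_l$ with $l\le k$ tend to their former values. Also $F_k=\tau Av$ and $s_k^Ty_k=\tau^2v^TAv$. All the required inequalities are strict, so the extended sequence is rejecting for every sufficiently small $\tau>0$.

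We thus obtain a rejecting sequence of the required length, in which each term is as small as we please relative to its predecessors. We require in particular $|x_{l+1}^{(i)}|<|x_l^{(i)}|/4$ for every component.

Let $\varphi$ be smooth, supported in $[1/2,3/2]$ and equal to one near $1$. Define

$$g_i(\xi)=-\sum_l(Ax_{l+1})^{(i)}\varphi(\xi/x_l^{(i)}),$$

where the sum runs over the chosen iterates. The summands have disjoint supports that avoid zero. Their first two derivatives are as small as desired if each $x_{l+1}$ was chosen small enough.

By construction, $F(x_l)=F_l$ and $J(x_l)=A$. The Newton step at $x_l$ is therefore $s_l$. By induction, Algorithm 1.1 generates the chosen sequence and rejects each trial step. □

## 6. CONCLUSIONS

For fixed $n$, the theory of [14] shows that secant updates eventually repair an incomplete factorization. Our results show how expensive the repair can be as $n$ grows. On the seven-point pattern, no choice of ordering, dropping rule and update formula guarantees a bounded condition number with $o(n^{4/3})$ storage, when the correction vectors are stored densely. With a polynomially conditioned factor of linear size, order $n$ secant updates can be needed before the first trial step is accepted.

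These are worst-case statements about matrices whose entries have high, though polynomial, contrast. They concern the condition number and the test (1.2). We prove no lower bound on conjugate gradient iterations, which can be few despite a large condition number if the spectrum is clustered. Nonsymmetric factorizations and multilevel preconditioners with auxiliary unknowns are not covered.

For corrections of arbitrary signature, the necessary rank lies between the orders $n/f^2$ and $n/f$. We do not know which is closer to the truth, nor whether the conditioning hypothesis in Theorem 4.2 can be removed.
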